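# The empirical tail dependograph: a proof by counting

Claude

*Autonomous unpublished manuscript*

**Abstract** The tail superset importance coefficients of Mercadier and Roustant are variances of parts of the Hoeffding–Sobol decomposition of a stable tail dependence function. We give a short derivation of the rank formulas for their estimators and of the associated limit laws. The sample is i.i.d., the dimension is fixed, and the weight is a product of atomless measures with support $[0,1]$. The limit laws also require the usual second-order condition with a convergent bias. Their proof rests on a counting inequality, binomial moments and the finite-dimensional central limit theorem. It uses no maximal inequality, no quantile process and no smoothness assumption. Under the usual continuity condition on the partial derivatives, the same counting inequality, combined with Doob's inequality, also gives convergence in the supremum norm.

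**Keywords** Hoeffding–Sobol decomposition · Multivariate extremes · Rank statistics · Stable tail dependence function

**Mathematics Subject Classification** 62G32 · 62G20 · 60F05

## 1 Introduction

The tail dependograph brings a tool of sensitivity analysis to multivariate extremes. Mercadier and Roustant (2019), hereafter MR, decompose the stable tail dependence function $\ell$ into orthogonal terms and use their variances to rank groups of variables. Their main result has an exact part and an asymptotic part. For the empirical estimator $\hat\ell$ of Huang (1992), every term and every variance is an explicit function of the ranks (their Theorem 2). Under second-order and smoothness conditions, the estimated variances have a Gaussian limit at rate $\sqrt k$, and a quadratic limit at rate $k$ when the true value is zero (their Corollary 2 and Proposition 3). Here $k$ is the number of extreme observations used in each margin.

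The difficulty lies in the asymptotic part. MR deduce it from a functional limit theorem for $\hat\ell$, in the line of de Haan and Ferreira (2006), Einmahl et al. (2012) and Fougères et al. (2015). That route requires the uniform weak convergence of a multivariate tail empirical process, a Skorohod construction, an expansion of the marginal quantile processes and a uniform Taylor expansion of $\ell$.

Other approaches also control the empirical process uniformly. The closest to our conclusion is that of Bücher et al. (2014). When the bias is negligible, they remove the smoothness condition by introducing a topology based on epigraphs and hypographs, from which $L^p$ convergence can be deduced. The possibility of dropping smoothness is thus due to them. More recently, Bücher et al. (2026) obtained finite-sample bounds for the uniform linearization error, under quantitative conditions on the derivatives of $\ell$.

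The purpose of this note is to show that the coefficients need no uniform control. They are squared $L^2$ norms, so it suffices to linearize $\hat\ell$ at one point at a time and to integrate. An inequality between cardinalities compares $\hat\ell(\mathbf u)$ with an average of independent variables evaluated at any other point $\mathbf x$. Finitely many deterministic choices of $\mathbf x$ give the linearization, and the choice $\mathbf x=\mathbf u$ dominates the error.

Several ingredients are borrowed. Replacing a random location by deterministic ones is the idea of Ghosh's (1971) proof of the Bahadur representation. The counting inequality is a tail version of a Lipschitz bound familiar for empirical copulas. The description of the decomposition by commuting projections is that of Kuo et al. (2010). For the rank formulas, we only condense the tensor-product computation of MR; see Mercadier and Ressel (2021) for related integral representations. Finally, in order to recover all the limit statements of MR for $\hat\ell$, we also prove convergence in the supremum norm under their smoothness condition. This complement follows classical lines, with a maximal inequality in the manner of Wichura (1969), and it is not used for the coefficients.

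Section 2 sets the notation, and Section 3 states the results. The proofs come after a few concluding remarks. They rely only on textbook facts from probability and convex analysis.

## 2 Background

### 2.1 The Hoeffding–Sobol decomposition by projections

We work throughout under the following assumption.

$(H_\mu)$ *The weight is $\mu=\mu_1\otimes\dots\otimes\mu_d$, where each $\mu_t$ is an atomless probability measure with support $[0,1]$.*

The inner product and norm of $L^2(\mu)$ are written $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. For a random variable, $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$. For a vector, $|\mathbf x|=\sum_t|x_t|$. The canonical basis of $\mathbb R^d$ is $(\mathbf e_t)$.

Let $E_t$ integrate out the $t$-th variable with respect to $\mu_t$. The $E_t$ are commuting orthogonal projections. For $I\subseteq\{1,\dots,d\}$, put
$$P_I=\prod_{t\in I}(1-E_t)\prod_{t\notin I}E_t,\qquad Q_I=\prod_{t\in I}(1-E_t)=\sum_{J\supseteq I}P_J .$$
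The $P_I$ are mutually orthogonal projections whose sum is the identity. The function $f_I=P_If$ depends only on $\mathbf u_I$ and is centered in each of these variables, so $f=\sum_If_I$ is the Hoeffding–Sobol decomposition. The superset part of $f$ is $f_I^{\rm super}=Q_If$. For non-empty $I$, the variances of interest are
$$D_I(f)=\|P_If\|^2,\qquad D_I^{\rm super}(f)=\|Q_If\|^2,\qquad D(f)=\|f-P_\emptyset f\|^2. \tag{1}$$

### 2.2 The stable tail dependence function

Let $\mathbf X=(X^{(1)},\dots,X^{(d)})$ have continuous marginal distribution functions $F_1,\dots,F_d$. For $z>0$ and $\mathbf x\in[0,\infty)^d$, set
$$L_z(\mathbf x)=z\,\mathbb P\{1-F_t(X^{(t)})\le x_t/z\ \text{ for some }t\}.$$

$(H_1)$ **First-order condition.** *The limit $\ell(\mathbf x)=\lim_{z\to\infty}L_z(\mathbf x)$ exists for every $\mathbf x\in[0,\infty)^d$.*

The functions $L_z$ and $\ell$ are nondecreasing and $1$-Lipschitz for $|\cdot|$. Moreover, $\ell$ is convex and homogeneous of order one, with $\ell(v\mathbf e_t)=v$ (de Haan and Ferreira 2006, Chapter 6; Ressel 2013). We write $\partial_t\ell$ for the right partial derivative, which exists everywhere and lies in $[0,1]$, and $\nabla\ell=(\partial_t\ell)_t$. The dependograph has the edge weights $D^{\rm super}_{\{i,j\}}(\ell)$.

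## 3 Nonparametric inference

Let $\mathbf X_1,\dots,\mathbf X_n$ be independent copies of $\mathbf X$, and let $1\le k\le n$ be an integer. If $R_s^{(t)}$ is the rank of $X_s^{(t)}$ in the $t$-th margin, put $\tilde R_s^{(t)}=(n-R_s^{(t)}+1)/k$. The estimator is
$$\hat\ell(\mathbf u)=\frac1k\,\#\{s:\ \tilde R_s^{(t)}\le u_t\text{ for some }t\},\qquad \mathbf u\in[0,1]^d .$$
In all limit statements, $n\to\infty$, $k=k(n)\to\infty$ and $k/n\to0$.

### 3.1 The decomposition in terms of ranks

Define
$$g_s^{(t)}=\mathbf 1\{u_t<\tilde R_s^{(t)}\},\quad p_s^{(t)}=\mu_t([0,\tilde R_s^{(t)}]),\quad \beta_{ss'}^{(t)}=p_s^{(t)}p_{s'}^{(t)},\quad\gamma_{ss'}^{(t)}=p_s^{(t)}\wedge p_{s'}^{(t)} .$$
The first statement contains Theorem 2 and Proposition 2 of MR.

**Theorem 1** *Under $(H_\mu)$, we have $\hat\ell_\emptyset=\frac nk-\frac1k\sum_s\prod_tp_s^{(t)}$ and, for non-empty $I$,*
$$\hat\ell_I=-\frac1k\sum_s\prod_{t\in I}\big(g_s^{(t)}-p_s^{(t)}\big)\prod_{t\notin I}p_s^{(t)},\qquad D_I(\hat\ell)=\frac1{k^2}\sum_{s,s'}\prod_{t\in I}\big(\gamma_{ss'}^{(t)}-\beta_{ss'}^{(t)}\big)\prod_{t\notin I}\beta_{ss'}^{(t)},$$
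$$\hat\ell_I^{\rm super}=-\frac1k\sum_s\prod_{t\in I}\big(g_s^{(t)}-p_s^{(t)}\big)\prod_{t\notin I}g_s^{(t)},\qquad D_I^{\rm super}(\hat\ell)=\frac1{k^2}\sum_{s,s'}\prod_{t\in I}\big(\gamma_{ss'}^{(t)}-\beta_{ss'}^{(t)}\big)\prod_{t\notin I}\gamma_{ss'}^{(t)} .$$
*The scaled indices are obtained on dividing these variances by*
$$D(\hat\ell)=\frac1{k^2}\sum_{s,s'}\Big(\prod_t\gamma_{ss'}^{(t)}-\prod_t\beta_{ss'}^{(t)}\Big).$$

### 3.2 Consistency

Next comes Corollary 1 of MR, together with the uniform consistency of $\hat\ell$ on which it depends.

**Proposition 1** *Under $(H_\mu)$ and $(H_1)$, $\hat\ell\to\ell$ and $\hat\ell_I\to\ell_I$ for every $I$, uniformly on $[0,1]^d$ in probability. The variances and scaled indices of Theorem 1 are consistent.*

### 3.3 Asymptotic distribution

$(H_2)$ **Second-order condition.** *There are a function $\alpha$ of constant sign tending to zero, and a function $m$ not proportional to $\ell$, such that $(L_z-\ell)/\alpha(z)\to m$ uniformly on $[0,1]^d$ as $z\to\infty$. Moreover, $\sqrt k\,\alpha(n/k)\to a\in\mathbb R$.*

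As a uniform limit of continuous functions, $m$ is continuous. Let $W$ be a continuous centered Gaussian process with
$$\mathbb E[W(\mathbf x)W(\mathbf y)]=\ell(\mathbf x)+\ell(\mathbf y)-\ell(\mathbf x\vee\mathbf y).$$
This is the process $W_\ell$ of MR. A continuous version exists by Kolmogorov's criterion, since $\mathbb E\{W(\mathbf x)-W(\mathbf y)\}^2\le|\mathbf x-\mathbf y|$. For a bounded Borel function $f$, define
$$\Lambda f(\mathbf u)=f(\mathbf u)-\sum_t\partial_t\ell(\mathbf u)f(u_t\mathbf e_t),\qquad \delta_If(\mathbf u_I,\mathbf v)=\sum_{J\subseteq I}(-1)^{|I\setminus J|}f(\mathbf u_J,\mathbf v_{-J}).$$
Finally, put $Z_n=\sqrt k(\hat\ell-\ell)$ and $Z=\Lambda W+am$.

**Theorem 2** *Assume $(H_\mu)$, $(H_1)$ and $(H_2)$.*

*(i) In $L^2(\mu)$, $Z_n\xrightarrow{d}Z$ and $\sqrt k(\hat\ell_I-\ell_I)\xrightarrow{d}Z_I$ for every $I$.*

*(ii) For non-empty $I$,*
$$\sqrt k\{D_I(\hat\ell)-D_I(\ell)\}\xrightarrow{d}2\langle\ell_I,Z_I\rangle,$$
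$$\sqrt k\{D_I^{\rm super}(\hat\ell)-D_I^{\rm super}(\ell)\}\xrightarrow{d}2\sum_{J\supseteq I}\langle\ell_J,Z_J\rangle=\frac1{2^{|I|-1}}\int\delta_I\ell\;\delta_IZ\;d\mu_I(\mathbf u_I)\,d\mu(\mathbf v).$$

*(iii) For non-empty $I$, if $D_I(\ell)=0$ then $kD_I(\hat\ell)\xrightarrow{d}D_I(Z)$, and if $D_I^{\rm super}(\ell)=0$ then $kD_I^{\rm super}(\hat\ell)\xrightarrow{d}D_I^{\rm super}(Z)$.*

Parts (ii) and (iii) are the limit laws for the coefficients in Corollary 2 and Proposition 3 of MR, who also assume the following.

$(H_3)$ **Smoothness.** *For each $t$, the two-sided derivative $\partial_t\ell$ exists and is continuous on $\{\mathbf x\in[0,\infty)^d:x_t>0\}$.*

This condition serves only to strengthen the topology in part (i).

**Proposition 2** *Under the assumptions of Theorem 2 and $(H_3)$, the convergences in (i) hold for the supremum norm on $[0,1]^d$, and the limits have continuous paths.*

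In particular, they hold pointwise and in the Skorohod space. This recovers Lemma 1 of MR and the first assertion of their Corollary 2.

## Concluding remarks and perspectives

In the proof of Theorem 2, condition $(H_2)$ is used only through the uniform convergence of $\sqrt k(L_{n/k}-\ell)$ on $[0,1]^d$. Any uniform limit, including zero, may therefore take the place of $am$. Independence of the observations enters only through two moment bounds and a finite-dimensional central limit theorem. This suggests an extension to time series, which we have not carried out. The argument gives no rate for the linearization error.

## Proofs

*Proof of Theorem 1.* We have $\hat\ell=n/k-k^{-1}\sum_s\prod_tg_s^{(t)}$. Each of $P_I$ and $Q_I$ is a product of one-variable projections $\Pi$, which act on the separate factors as follows.

| $\Pi$ | $E_t$ | $1-E_t$ | $1$ |
|---|---|---|---|
| $\Pi g_s^{(t)}$ | $p_s^{(t)}$ | $g_s^{(t)}-p_s^{(t)}$ | $g_s^{(t)}$ |
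| $\int\Pi g_s^{(t)}\,\Pi g_{s'}^{(t)}\,d\mu_t$ | $\beta_{ss'}^{(t)}$ | $\gamma_{ss'}^{(t)}-\beta_{ss'}^{(t)}$ | $\gamma_{ss'}^{(t)}$ |

The constant $n/k$ disappears as soon as a factor $1-E_t$ is present. Multiplying entries of the first row gives the components. By (1) and Fubini's theorem, multiplying entries of the second row gives their variances. For the global variance, use $D(\hat\ell)=\|f\|^2-\|P_\emptyset f\|^2$ with $f=\hat\ell-n/k$. ∎

The other proofs share some notation and one lemma. The variables $\xi_s^{(t)}=(n/k)\{1-F_t(X_s^{(t)})\}$ are uniform on $(0,n/k)$. We discard the null event on which one of them vanishes or two in the same margin coincide. Put
$$V(\mathbf x)=\frac1k\#\{s:\xi_s^{(t)}\le x_t\text{ for some }t\},$$
so that $\mathbb EV=L_{n/k}$, and
$$W_n=\sqrt k(V-L_{n/k}),\qquad b_n=\sqrt k(L_{n/k}-\ell),\qquad G_n=W_n+b_n=\sqrt k(V-\ell).$$

The difference $k\{V(\mathbf x)-V(\mathbf y)\}$ is a sum of $n$ independent variables with values in $\{0,\pm1\}$. Each is nonzero with probability at most $(k/n)|\mathbf x-\mathbf y|$. Hence
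$$\mathbb E\{W_n(\mathbf x)-W_n(\mathbf y)\}^2\le|\mathbf x-\mathbf y|,\qquad W_n(\mathbf 0)=0. \tag{2}$$

For $\mathbf u\in[0,1]^d$, let $\mathbf w=\mathbf w_n(\mathbf u)$ have coordinates $w_t=G_n(u_t\mathbf e_t)$. The count $kV(u_t\mathbf e_t)$ is binomial with mean $ku_t$, so $b_n(u_t\mathbf e_t)=0$. A binomial variable with variance $\sigma^2$ has fourth central moment at most $3\sigma^4+\sigma^2$. Therefore
$$\mathbb Ew_t^2\le1,\qquad \mathbb Ew_t^4\le4. \tag{3}$$

Define the linearization error $\rho_n$ by
$$Z_n=\Lambda G_n+\rho_n=\Lambda W_n+b_n+\rho_n. \tag{4}$$

**Lemma 1** *For all $\mathbf u\in[0,1]^d$ and $\mathbf x\in[0,\infty)^d$,*
$$|\hat\ell(\mathbf u)-V(\mathbf x)|\le\sum_t|V(x_t\mathbf e_t)-u_t|+d/k. \tag{5}$$
*Consequently, with $\mathbf h=\sqrt k(\mathbf x-\mathbf u)$,*
$$|\rho_n(\mathbf u)|\le2|\mathbf h+\mathbf w|+\varepsilon_n(\mathbf u,\mathbf x), \tag{6}$$
*where*
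$$\varepsilon_n(\mathbf u,\mathbf x)=|G_n(\mathbf x)-G_n(\mathbf u)|+\sum_t|G_n(x_t\mathbf e_t)-G_n(u_t\mathbf e_t)|+|\tau|+d/\sqrt k$$
*and $\tau=\sqrt k\{\ell(\mathbf x)-\ell(\mathbf u)\}-\nabla\ell(\mathbf u)\cdot\mathbf h$.*

*Proof of Lemma 1.* Let $A_t=\{s:\xi_s^{(t)}\le x_t\}$ and $B_t=\{s:\tilde R_s^{(t)}\le u_t\}$. Their cardinalities are $kV(x_t\mathbf e_t)$ and $\lfloor ku_t\rfloor$. Both sets are initial segments when the observations are listed by decreasing $t$-th coordinate, so one contains the other. Thus
$$k|\hat\ell(\mathbf u)-V(\mathbf x)|=\Big|\#\bigcup_tB_t-\#\bigcup_tA_t\Big|\le\sum_t\#(A_t\triangle B_t)=\sum_t|\#A_t-\#B_t|,$$
which gives (5). Next, the definitions yield
$$\rho_n(\mathbf u)=\sqrt k\{\hat\ell(\mathbf u)-V(\mathbf x)\}+\{G_n(\mathbf x)-G_n(\mathbf u)\}+\tau+\nabla\ell(\mathbf u)\cdot(\mathbf h+\mathbf w).$$
The last term is at most $|\mathbf h+\mathbf w|$ in absolute value. Bound the first term by (5), noting that
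$$\sqrt k\{V(x_t\mathbf e_t)-u_t\}=(h_t+w_t)+\{G_n(x_t\mathbf e_t)-G_n(u_t\mathbf e_t)\}.$$
This proves (6). ∎

*Proof of Proposition 1.* By (2) and $(H_1)$, $V(\mathbf x)\to\ell(\mathbf x)$ in probability for each $\mathbf x$. Taking $\mathbf x=\mathbf u$ in (5) gives $\hat\ell(\mathbf u)\to\ell(\mathbf u)$ in probability. As $\hat\ell$ is nondecreasing and $\ell$ is Lipschitz, comparison on a finite grid makes this convergence uniform. The operators $P_I$ and $Q_I$ are bounded for the supremum norm, so the components and their variances converge as well. For the scaled indices, note that $D(\ell)>0$, because $\ell$ is continuous and non-constant and $\mu$ has full support. ∎

*Proof of Theorem 2.* By $(H_2)$, $b_n$ converges uniformly on $[0,1]^d$ to the continuous function $am$.

*Step 1: the error at one point.* Fix $\mathbf u\in(0,1)^d$ at which $\ell$ is differentiable. For a fixed deterministic $\mathbf h$, the point $\mathbf x=\mathbf u+\mathbf h/\sqrt k$ eventually lies in the cube, and
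$$\|\varepsilon_n(\mathbf u,\mathbf u+\mathbf h/\sqrt k)\|_2\to0. \tag{7}$$
Indeed, the increments of $W_n$ tend to zero by (2), those of $b_n$ by uniform convergence to a continuous limit, and $\tau$ by differentiability.

Given $\eta>0$, choose a finite set $N\subset\mathbb R^d$ that contains $\mathbf 0$ and comes within $\eta$ of every point of the ball $\{|\mathbf h|\le1/\eta\}$. Then
$$\min_{\mathbf h\in N}|\mathbf h+\mathbf w|\le\eta+\eta|\mathbf w|^2,$$
as one sees by taking $\mathbf h=\mathbf 0$ when $|\mathbf w|>1/\eta$. Since (6) holds for all $\mathbf h\in N$ simultaneously,
$$|\rho_n(\mathbf u)|\le2\eta(1+|\mathbf w|^2)+\sum_{\mathbf h\in N}\varepsilon_n(\mathbf u,\mathbf u+\mathbf h/\sqrt k).$$
By (3) and (7), $\limsup_n\|\rho_n(\mathbf u)\|_2\le2\eta(1+2d^2)$. Hence $\|\rho_n(\mathbf u)\|_2\to0$.

*Step 2: integration.* Step 1 applies to $\mu$-almost every $\mathbf u$. Indeed, on each line parallel to an axis, the convex function $\ell$ has at most countably many kinks. The $\mu_t$ are atomless, so by Fubini's theorem all $d$ two-sided partial derivatives exist $\mu$-almost everywhere. A convex function is differentiable at every interior point where they all exist (Rockafellar 1970, Theorem 25.2).

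Now (6) with $\mathbf x=\mathbf u$, together with (3), gives $\|\rho_n(\mathbf u)\|_2\le3d$ for all $n$ and $\mathbf u$. By dominated convergence,
$$\mathbb E\|\rho_n\|^2=\int\mathbb E[\rho_n(\mathbf u)^2]\,d\mu(\mathbf u)\to0. \tag{8}$$

*Step 3: the linear term.* The variable $W_n(\mathbf x)$ is a sum of independent centered terms bounded by $k^{-1/2}$. With $L=L_{n/k}$,
$$\mathbb E[W_n(\mathbf x)W_n(\mathbf y)]=L(\mathbf x)+L(\mathbf y)-L(\mathbf x\vee\mathbf y)-\tfrac knL(\mathbf x)L(\mathbf y)\to\mathbb E[W(\mathbf x)W(\mathbf y)].$$
By Lindeberg's theorem, the finite-dimensional distributions of $W_n$ converge to those of $W$.

Let $\pi_j$ round each coordinate down to a multiple of $1/j$. Then $\Lambda(W_n\circ\pi_j)$ is a fixed linear function of finitely many values of $W_n$. It therefore converges in distribution to $\Lambda(W\circ\pi_j)$ in $L^2(\mu)$. For $f=W_n$ or $f=W$, the increment bound (2) and $0\le\partial_t\ell\le1$ give
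$$\mathbb E\|\Lambda f-\Lambda(f\circ\pi_j)\|^2\le\big(\sqrt{d/j}+d/\sqrt j\big)^2\le4d^2/j .$$
This bound is uniform in $n$, so we may let $n\to\infty$ and then $j\to\infty$ (Billingsley 1999, Theorem 3.2). We obtain $\Lambda W_n\xrightarrow{d}\Lambda W$. With (4) and (8), this gives $Z_n\xrightarrow{d}Z$. Part (i) follows because $P_I$ is continuous.

*Step 4: the coefficients.* For $P=P_I$ or $P=Q_I$,
$$\sqrt k\big(\|P\hat\ell\|^2-\|P\ell\|^2\big)=2\langle P\ell,PZ_n\rangle+k^{-1/2}\|PZ_n\|^2\xrightarrow{d}2\langle P\ell,PZ\rangle .$$
If $P\ell=0$, then $k\|P\hat\ell\|^2=\|PZ_n\|^2\xrightarrow{d}\|PZ\|^2$. By (1) and $Q_I=\sum_{J\supseteq I}P_J$, this proves (ii) and (iii), except for the integral form of the limit.

That form follows from the polarized identity of Liu and Owen (2006),
$$\int\delta_If\,\delta_Ig\;d\mu_I\,d\mu=2^{|I|}\langle Q_If,Q_Ig\rangle .$$
To check it, observe that both sides are bounded bilinear forms on $L^2(\mu)$, so it suffices to take tensor products $f=\prod_tf_t$ and $g=\prod_tg_t$. On both sides, a coordinate $t\in I$ then contributes the factor $2\,{\rm cov}_{\mu_t}(f_t,g_t)$, and any other coordinate contributes $\int f_tg_t\,d\mu_t$. ∎

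*Proof of Proposition 2.*

*Step 1: the bias on a slightly larger cube.* The function $m$ is continuous and not identically zero. Choose $\mathbf x_0\in[0,1]^d$ and $c\in(1,2]$ with $m(\mathbf x_0)\,m(\mathbf x_0/c)\ne0$. Since $L_z(\mathbf x)=cL_{z/c}(\mathbf x/c)$, we have, uniformly on $K=[0,c]^d$,
$$L_z(\mathbf x)-\ell(\mathbf x)=c\,\alpha(z/c)\{m(\mathbf x/c)+o(1)\}.$$
Comparison with $(H_2)$ at $\mathbf x_0$ shows that $\alpha(z/c)/\alpha(z)$ has a finite limit. Hence $b_n$ converges uniformly on $K$ to a continuous extension of $am$.

*Step 2: oscillations.* Fix a coordinate $t$ and $\theta\in(0,1]$. For an integer $0\le j\le c/\theta$, let $M_j$ be the supremum of $|W_n(\mathbf x)-W_n(\mathbf x')|$ over all $\mathbf x$ with $j\theta\le x_t\le(j+1)\theta$. Here $\mathbf x'$ is $\mathbf x$ with $x_t$ replaced by $j\theta$. Put $S=\{s:j\theta<\xi_s^{(t)}\le(j+1)\theta\}$. Then
$$k\{V(\mathbf x)-V(\mathbf x')\}=\#\big(C_1(x_1)\cap\dots\cap C_d(x_d)\big),$$
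where $C_t(v)=\{s\in S:\xi_s^{(t)}\le v\}$ and $C_r(v)=\{s\in S:\xi_s^{(r)}>v\}$ for $r\ne t$. For independent random signs $\sigma_s$, independent of the sample, define
$$T_0=\Big|\sum_{s\in S}\sigma_s\Big|,\qquad T_r=\max_{x_1,\dots,x_r}\Big|\sum_{s\in C_1(x_1)\cap\dots\cap C_r(x_r)}\sigma_s\Big| .$$
The symmetrization inequality (van der Vaart and Wellner 1996, Lemma 2.3.1) gives $k^2\,\mathbb EM_j^4\le16\,\mathbb ET_d^4$.

Condition on the sample, and list $S$ so that the nested sets $C_r(\cdot)$ are initial segments. Restrict the sums defining $T_{r-1}$ to the first $i$ elements of this list. As $i$ increases, the result is a maximum of absolute values of martingales, hence a submartingale. It ends at $T_{r-1}$, and its maximum over $i$ is at least $T_r$. Doob's inequality gives $\|T_r\|_4\le\frac43\|T_{r-1}\|_4$.

Since $\#S$ is binomial with mean at most $k\theta$, we have $\mathbb ET_0^4\le3\,\mathbb E(\#S)^2\le3(k\theta+k^2\theta^2)$. Summing over the at most $3/\theta$ values of $j$,
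$$\mathbb E\max_jM_j^4\le C_d\,(\theta+1/k),$$
where $C_d$ depends only on $d$. Within $K$, moving the $t$-th coordinate by at most $\theta$ changes $W_n$ by at most $3\max_jM_j$. Moving the coordinates one at a time and using Step 1, we get, for every $\eta>0$,
$$\lim_{\theta\to0}\limsup_n\mathbb P\Big\{\sup_{\mathbf x,\mathbf y\in K,\ |\mathbf x-\mathbf y|\le\theta}|G_n(\mathbf x)-G_n(\mathbf y)|>\eta\Big\}=0. \tag{9}$$
Finite-dimensional convergence and (9) imply weak convergence in the supremum norm (van der Vaart 1998, Theorem 18.14). Thus $\sup_K|G_n|=O_{\mathbb P}(1)$, and $G_n\xrightarrow{d}W+am$ in that norm on $[0,1]^d$.

*Step 3: the error.* In Lemma 1, take for $x_t$ the $\lfloor ku_t\rfloor$-th smallest of the $\xi_s^{(t)}$, with $x_t=0$ if $\lfloor ku_t\rfloor=0$. All estimates below are uniform in $\mathbf u\in[0,1]^d$. Since $V(c\mathbf e_t)\to c>1$ in probability, $\mathbf x\in K$ with probability tending to one. The identity $V(x_t\mathbf e_t)=\lfloor ku_t\rfloor/k$ gives
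$$|h_t+G_n(x_t\mathbf e_t)|\le k^{-1/2}.$$
Hence $\mathbf h=O_{\mathbb P}(1)$ and $\mathbf x-\mathbf u=o_{\mathbb P}(1)$. By (9), $\mathbf h+\mathbf w=o_{\mathbb P}(1)$, and the increments of $G_n$ in $\varepsilon_n$ are $o_{\mathbb P}(1)$ too.

It remains to bound $\tau$. The mean value theorem, applied coordinate by coordinate, gives
$$|\tau|\le\sum_t|h_t|\,|\partial_t\ell(\mathbf y^t)-\partial_t\ell(\mathbf u)|,$$
with each $\mathbf y^t$ in the box spanned by $\mathbf u$ and $\mathbf x$. Fix $\theta\in(0,1)$. Where $u_t\ge\theta$, the $t$-th term is $o_{\mathbb P}(1)$, because $(H_3)$ makes $\partial_t\ell$ uniformly continuous on $\{\mathbf y\in K:y_t\ge\theta/2\}$. Where $u_t<\theta$, it is at most
$$|h_t|\le\sup_{v\le\theta}|G_n(v\mathbf e_t)|+o_{\mathbb P}(1).$$
By (9) and $G_n(\mathbf 0)=0$, this tends to zero in probability when $n\to\infty$ and then $\theta\to0$. Inequality (6) now yields $\sup_{\mathbf u}|\rho_n(\mathbf u)|=o_{\mathbb P}(1)$.

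The operators $\Lambda$ and $P_I$ are bounded for the supremum norm on bounded Borel functions, and $\Lambda(am)=am$ since $am=\lim b_n$ vanishes on the axes. The convergences therefore follow from (4) and the continuous mapping theorem. Finally, $Z$ is continuous by $(H_3)$, because $\partial_t\ell$ is bounded and $W(u_t\mathbf e_t)\to0$ as $u_t\to0$. The operators $P_I$ preserve continuity. ∎
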